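# Solving Economic Lot Size Problems on All Rolling Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** When there is no speculative motive for holding stock, the costs of an economic lot size problem form a Monge array, and a horizon of $H$ periods can be planned in $O(H)$ time. We ask how long it takes to find the optimal cost of *every* horizon of length $H$ within $n$ periods of data. Treating the horizons separately takes $O(nH)$ time. We give a randomized algorithm that takes $O(n\sqrt H)$ expected time and a deterministic one that takes $O(n\sqrt{H\lg H})$ time. Both assume positive demands, linear holding costs and no speculative motives. They allow either concave production costs, or fixed-plus-linear production costs with linear backlogging. For concave production costs that are accessed by evaluation, we prove that $\Omega(n\sqrt H)$ evaluations are necessary when $8\le H\le n/2$, even with randomization. More generally, up to $2n$ horizons that are given as $k$ families without strict nesting take $O(n\sqrt{nk})$ expected time, and this is optimal in the same sense for $k\le n/8$.

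---

The lot size model of Wagner and Whitin (1958) plans production over one horizon. In practice the horizon moves, and the same demands and costs are used in many overlapping problems. There is a large literature on the quality of such rolling schedules (see, for example, Baker 1977 and Lee and Denardo 1986). This paper concerns the time needed to solve the overlapping problems.

For a single horizon the answer is known. Federgruen and Tzur (1991), Wagelmans, van Hoesel and Kolen (1992), and Aggarwal and Park (1993) gave linear-time algorithms for fixed-plus-linear costs without speculative motives. The last of these papers rests on searching in Monge arrays, and it also meets our question. To solve the periodic problem of Erickson, Monma and Veinott (1987), it examines $n$ horizons of length $n$, each shifted by one period from the one before, and spends linear time on each. Can such horizons share their work?

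Horizons with a common first period certainly can, since one dynamic program solves them all. When both ends move, however, a shift by one period may change every lot. We know of no earlier bound better than that obtained by solving the horizons separately.

We show that the work can be shared, and we determine by how much. When the horizon length is proportional to $n$, the answer is $n^{3/2}$. The upper bound needs only a Monge array of lot costs, so it also applies to the concave least-weight subsequence problem on all sliding windows. The matching lower bound is unconditional. It counts evaluations of concave production cost functions, on instances in which any single horizon can be solved in linear time. It does not apply to explicitly listed fixed-plus-linear costs, for which we give a reduction from $(\min,+)$-convolution instead.

Several of our tools have a history. Interleaving optimal paths was used for extremal polygons by Boyce et al. (1985), and for paths with a prescribed number of arcs by Aggarwal, Schieber and Tokuyama (1994) and Chi and Lian (2026). Divide and conquer on noncrossing paths appears in Boyce et al. and in Maes (1990). These methods compare paths that begin and end close to one another, whereas our horizons may be many lots apart. Our random sampling follows Clarkson and Shor (1989), with an analysis in the manner of Gärtner and Welzl (2001). Chan (2021) applied sampling to Monge arrays whose entries can be looked up. In our setting, an entry is itself the solution of a shortest path problem.

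Section 1 defines the problems and lists the results, and Section 2 collects the array-searching tools. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 returns to the periodic problem, and Section 6 closes with open questions.

## 1. DEFINITIONS AND RESULTS

### 1.1. Two Cost Structures

Period $i$, for $1\le i\le n$, has demand $d_i>0$, and we write $d_{i,j}=d_i+\dots+d_{j-1}$. Producing $x$ units in period $i$ costs $c_i(x)$, where $c_i(0)=0$. Carrying a unit from period $i-1$ to period $i$ costs $h_i\ge0$. We consider two cost structures.

1. In the *concave structure* there is no backlogging, each $c_i$ is concave, and for all $x,x',z>0$,
$$c_i(x+z)-c_i(x)\le c_{i-1}(x'+z)-c_{i-1}(x')+h_iz. \tag{1}$$
This says that, setups aside, producing early never pays. The costs of Wagner and Whitin are a special case.

2. In the *backlogging structure*, $c_i(x)=c_i^0+c_i^1x$ for $x>0$, with $c_i^0\ge0$. A unit can be backlogged from period $i$ to period $i+1$ at cost $g_i\ge0$. We assume that $c_i^1\le c_{i-1}^1+h_i$ and $c_i^1\le c_{i+1}^1+g_i$. These are the conditions of Theorem 4 of Aggarwal and Park.

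An arithmetic operation, a comparison, or an evaluation of some $c_i$ takes unit time.

### 1.2. Rolling Horizons

For $1\le s<t\le n+1$, the *horizon* $(s,t)$ consists of periods $s$ through $t-1$, and its *length* is $t-s$. Let $E(s,t)$ be the least cost of meeting its demands, with no inventory or backlog at either end. To *solve* the horizon is to compute $E(s,t)$.

A *rolling family* is a list of distinct horizons in which both $s$ and $t$ are nondecreasing. It has at most $2n$ members. The horizons of any one length form a rolling family. Table I lists our results.

**Table I.** Summary of results

| Problem | Horizons solved separately | Upper bound (either structure) | Lower bound (concave structure, evaluations) |
|---|---|---|---|
| All horizons of length $H$ | $O(nH)$ | $O(n\sqrt H)$ expected (Corollary 1) | $\Omega(n\sqrt H)$ for $8\le H\le n/2$ (Theorem 2) |
| At most $2n$ horizons in $k$ rolling families | $O(n^2)$ | $O(n\sqrt{nk})$ expected (Theorem 1) | $\Omega(n\sqrt{nk})$ for $k\le n/8$ (Theorem 2) |
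| Best schedule of periodicity $n$ | $O(n^2)$ | $O(n\lg n)$ (Theorem 4) | |

## 2. MAIN TECHNIQUES USED

### 2.1. Lot Arrays

An array $A$ is *Monge* if
$$A[i,j]+A[i',j']\le A[i,j']+A[i',j]$$
whenever $i<i'$, $j<j'$ and the four entries are defined. For the rectangular and triangular arrays used here, it suffices to check adjacent rows and columns. The leftmost row minima of a rectangular Monge array move weakly to the right as the row increases. They can be found in time linear in the number of rows and columns (Aggarwal et al. 1987).

With concave costs, some optimal schedule divides the horizon into *lots*, which are runs of consecutive periods supplied by one production (Zangwill 1968). For $i<j$, let $W[i,j]$ be the least cost of supplying periods $i$ through $j-1$ as one lot. Then $E(s,t)$ is the least weight of a *path* $s=u_0<u_1<\dots<u_r=t$, where the arc $(i,j)$ has weight $W[i,j]$.

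In the concave structure,
$$W[i,j]=c_i(d_{i,j})+\sum_{m=i}^{j-1}d_m(h_{i+1}+\dots+h_m). \tag{2}$$
In the backlogging structure, $W[i,j]=\min_{i\le v<j}\{S[i,v]+T[v,j]\}$, where
$$S[i,v]=c_v^0+\sum_{m=i}^{v-1}d_m(c_v^1+g_m+\dots+g_{v-1}),\qquad T[v,j]=\sum_{m=v}^{j-1}d_m(c_v^1+h_{v+1}+\dots+h_m).$$
After $O(n)$ time spent on prefix sums, any entry of (2), $S$ or $T$ takes constant time.

**Lemma 1.** *The arrays $S$ and $T$ are Monge, and $W$ is Monge in both structures.*

**Proof.** In the concave structure, (1) implies that $W[i,j+1]-W[i,j]$ is nonincreasing in $i$. In the backlogging structure, our assumptions make
$$S[i,v]-S[i+1,v]=d_i(c_v^1+g_i+\dots+g_{v-1})$$
nondecreasing in $v$, and they make
$$T[v,j+1]-T[v,j]=d_j(c_v^1+h_{v+1}+\dots+h_j)$$
nonincreasing in $v$. Thus $S$ and $T$ are Monge.

Now let $i<i'<j<j'$, let $v$ attain $W[i,j']$, and let $v'$ attain $W[i',j]$. If $v\le v'$, use $v$ for the lot $(i,j)$ and $v'$ for $(i',j')$, and apply the Monge inequality for $T$. Otherwise use $v'$ for $(i,j)$ and $v$ for $(i',j')$, and apply the inequality for $S$. ∎

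One shortest path can be found in $O(n)$ time. This is due to Wilber (1988) for any Monge array with constant-time entries, and to Aggarwal and Park (Theorem 4) for the backlogging structure.

It is convenient to complete the triangular arrays to rectangular ones. Give a missing entry the value $Mz^2$, where $z\ge1$ is its distance from the defined part of its row and $M$ is a symbolic constant exceeding all other quantities. Every adjacent Monge inequality that involves a missing entry then holds strictly in the coefficient of $M$. The completed arrays are therefore Monge.

### 2.2. Searching in Layered Networks

A *layered network* consists of a sequence of ordered sets of nodes, called *layers*. The weights between consecutive layers form a rectangular Monge array with constant-time entries. The *span* of the network is one less than its number of layers.

A *route* from layer $a$ to layer $b$ takes one node from each of the layers $a,\dots,b$. We compare routes coordinatewise, and we write $\|X\|$ for the sum of the positions of the nodes of $X$ within their layers. Adding the Monge inequalities of consecutive layers gives
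$$\operatorname{wt}(X\wedge Y)+\operatorname{wt}(X\vee Y)\le \operatorname{wt}(X)+\operatorname{wt}(Y), \tag{3}$$
where $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum.

**Lemma 2.** *Among the lightest routes with prescribed nodes in a fixed set of layers, there is a lowest one. It is nondecreasing in the prescribed nodes.*

**Proof.** Let $X$ and $Y$ be lightest for two prescriptions, the first coordinatewise at most the second. Then $X\wedge Y$ obeys the first and $X\vee Y$ the second, so by (3) both are lightest. Equal prescriptions give the first claim. If $X$ is lowest, then $X\le X\wedge Y\le Y$, which gives the second. ∎

The *band* between routes $X\le Y$ consists of the nodes lying weakly between them. In a network of span $\ell$ it has at most $\|Y\|-\|X\|+\ell+1$ nodes.

A *sweep* from a node of a band finds the lowest lightest routes, within the band, between that node and all nodes in earlier and later layers. It performs one array search per layer and records the leftmost minimizers, so its time is linear in the size of the band. Any of these routes can then be listed in time proportional to its number of nodes.

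A *chain* is a list of distinct pairs $(s_1,t_1)\le\dots\le(s_q,t_q)$, with all the $s_i$ in one layer and all the $t_i$ in one later layer. To *solve* it is to find a lightest route for each pair. The next lemma is the divide and conquer of Boyce et al. and Maes.

**Lemma 3.** *In a network with $N$ nodes and span $\ell$, a chain of $q$ pairs can be solved in $O(N\lg 2q+q\ell)$ time.*

**Proof.** Find the lowest lightest route for the middle pair by a sweep. By Lemma 2, we may solve the earlier pairs in the band below it and the later pairs in the band above it. At one level of this recursion, the bands have total size at most $N$, plus $\ell+1$ for each subproblem. ∎

## 3. THE ROLLING HORIZON PROBLEM

Subsection 3.1 replaces all horizons by pairs of nodes in one layered network of size $O(n)$. Subsection 3.2 shows how chains that cross a common layer can share work, and subsection 3.3 assembles the algorithm.

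### 3.1. From Horizons to Layers

Say that a path $Y=(y_0,\dots,y_{r+1})$ *crowds* a path $X=(x_0,\dots,x_r)$ if $x_0\le y_0$ and $y_{r+1}\le x_r$. That is, $Y$ fits one more arc between the ends of $X$. The following exchange is of the kind used by Aggarwal, Schieber and Tokuyama.

**Lemma 4.** *If $Y$ crowds $X$, then there are a path $X'$ with the ends of $X$ and $r+1$ arcs, and a path $Y'$ with the ends of $Y$ and $r$ arcs. Together they have the same multiset of nodes as $X$ and $Y$, and no greater weight.*

**Proof.** If $u\le v<v'\le u'$, then replacing the arcs $(u,u')$ and $(v,v')$ by $(u,v')$ and $(v,u')$ does not increase the weight. We make two such replacements.

Let $m$ be least with $x_{m+1}\ge y_{m+1}$. Then $x_m\le y_m$, and a replacement produces the paths
$$(x_0,\dots,x_m,y_{m+1},\dots,y_{r+1})\quad\text{and}\quad(y_0,\dots,y_m,x_{m+1},\dots,x_r).$$
Let $m'\ge m$ be least with $x_{m'+1}\ge y_{m'+2}$. It exists because $x_r\ge y_{r+1}$. The arc of the second path that enters $x_{m'+1}$ starts before $y_{m'+1}$, so it contains the arc $(y_{m'+1},y_{m'+2})$ of the first path. A second replacement gives
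$$X'=(x_0,\dots,x_m,y_{m+1},\dots,y_{m'+1},x_{m'+1},\dots,x_r),$$
$$Y'=(y_0,\dots,y_m,x_{m+1},\dots,x_{m'},y_{m'+2},\dots,y_{r+1}).\qquad∎$$

Fix a shortest path $P=(p_0,\dots,p_L)$ from $1$ to $n+1$. For $1\le x\le n+1$, let $\beta(x)$ be the largest $a$ with $p_a\le x$. For $0\le a\le L$, define the *zone*
$$Z_a=\{x:|\beta(x)-a|\le1\}.$$
The zones are intervals, and their total size is at most $3(n+1)$.

**Lemma 5.** *Every horizon $(s,t)$ has a shortest path $(u_0,\dots,u_r)$ such that $a+r\le L$ and $u_m\in Z_{a+m}$ for all $m$, where $a=\beta(s)$.*

**Proof.** Let the *score* of a path be its number of nodes on $P$ minus its number of nodes off $P$. The path $P$ is the only one of maximum score. Choose a shortest path $Q=(u_0,\dots,u_r)$ from $s$ to $t$ whose score is as large as possible.

Neither of $P$ and $Q$ has a subpath that crowds a subpath of the other. Otherwise Lemma 4 would turn them into paths $P'\ne P$ and $Q'$ with the same ends, the same total score and no greater total weight. Both would be shortest, and $Q'$ would have a larger score than $Q$.

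Let $m\ge1$. If $\beta(u_m)\ge a+m+2$, then $(p_{a+1},\dots,p_{a+m+2})$ crowds $(u_0,\dots,u_m)$. Hence $\beta(u_m)\le a+m+1$.

Next, $u_m>p_{a+m-1}$ whenever $a+m-1\le L$. This is clear for $m=1$. If it failed for some $m\ge2$, then $(u_0,\dots,u_m)$ would crowd $(p_a,\dots,p_{a+m-1})$. Since no node exceeds $p_L$, it follows that $a+r\le L$ and that $\beta(u_m)\ge a+m-1$. ∎

Form the layered network whose layers are copies of $Z_0,\dots,Z_L$ and whose weights come from the completed array $W$. A route that avoids $M$ is a path. By Lemma 5, $E(s,t)$ is therefore the least of at most three lightest-route weights. These routes run from $s$ in layer $\beta(s)$ to $t$ in one of the layers $\beta(t)-1$, $\beta(t)$ and $\beta(t)+1$, where we keep only layers that exist and follow layer $\beta(s)$.

In the backlogging structure, the entries of $W$ are not available in constant time. We therefore insert a layer between each two consecutive zones, consisting of the periods in the smallest interval that contains both. We use $S$ for the arcs that enter the new layer and $T$ for those that leave it. The network still has $O(n)$ nodes.

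### 3.2. Chains That Cross a Narrow Layer

Suppose that many chains cross one layer, which we call the *cut*. Sweeping from every node of the cut answers them all, but is too slow if the cut is wide. Lemma 3 needs no preprocessing, but loses a logarithmic factor on every chain. The next lemma interpolates between the two methods.

**Lemma 6.** *Consider a network with $N$ nodes and span $\ell$, and a cut with $w=O(N/\ell)$ nodes. Let $\sigma$ be a power of two. After $O(N(1+w/\sigma))$ expected preprocessing time, any given chain of $q$ pairs whose ends lie strictly on opposite sides of the cut can be solved in $O((N+q\ell)\lg2\sigma)$ expected time.*

**Proof.** Number the nodes of the cut $1,\dots,w$ and call them *columns*. Call the pairs of the chain *rows*. Let $\pi(i,m)$ be the lowest lightest route from $s_i$ to $t_i$ through column $m$, and let $F[i,m]$ be its weight. By Lemma 2, $\pi$ is nondecreasing in both arguments, and by (3), $F$ is Monge. We want the row minima of $F$.

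Give each column an independent uniform label in $\{1,\dots,\sigma\}$. Let $C_j$ consist of column $1$ and all columns with label at most $2^j$. The preprocessing sweeps the whole network from every column of $C_0$.

For a set $C$ of columns, the *winner* $m_i$ of row $i$ is the leftmost minimizer of $F[i,\cdot]$ in $C$. Put $\gamma_i=\pi(i,m_i)$. We add two sentinels: $\gamma_0$ and $\gamma_{q+1}$ are the lowest and highest routes between the two end layers, and $m_0=0$ and $m_{q+1}=w+1$. Then $\gamma_0\le\dots\le\gamma_{q+1}$, so the numbers
$$\Delta_i=\|\gamma_{i+1}\|-\|\gamma_i\|$$
are nonnegative and have sum at most $N$. Since the pairs are distinct, $\Delta_i\ge1$ for $1\le i<q$.

For $C_0$, the entries of $F$ are available from the preprocessing, so we obtain the winners and their routes in $O(w+q\ell)$ time. We then pass from $C=C_j$ to $C_{j+1}$ in each of $\lg\sigma$ rounds. The last set contains all columns, so it suffices to show that a round takes $O(N+q\ell)$ expected time.

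Consider a new column $m$, and let $\iota$ be the index with $m_\iota<m<m_{\iota+1}$. Let $J(m)$ be the set of rows that $m$ would win in $C\cup\{m\}$. Winners are nondecreasing, so a nonempty $J(m)$ is an interval $[j_1,j_2]$. The rows before it have winners less than $m$, and the rows after it have winners greater than $m$. Hence $j_1-1\le\iota\le j_2$, and $J(m)$ contains $\iota$ or $\iota+1$. A round has three steps.

*Step 1: Discard the columns that win nothing.* For each $\iota$, the band between $\gamma_\iota$ and $\gamma_{\iota+1}$ contains $\pi(\iota,m)$ and $\pi(\iota+1,m)$ whenever $m_\iota<m<m_{\iota+1}$. (Sentinel rows are ignored.) Sweeps in this band from the ends of the two pairs give all the corresponding entries of $F$. These tell us which sets $J(m)$ are empty. The total time is $O(N+q\ell)$.

*Step 2: Find $J(m)$ for each remaining column.* Start with $\theta=\ell+\Delta_\iota$. Take the least $i_1\le\iota$ and the greatest $i_2\ge\iota+1$ such that
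$$\|\gamma_\iota\|-\|\gamma_{i_1}\|\le\theta\quad\text{and}\quad\|\gamma_{i_2}\|-\|\gamma_{\iota+1}\|\le\theta.$$
There are $O(\theta)$ rows between $i_1$ and $i_2$, so we can find these indices by scanning. The band between $\gamma_{i_1}$ and $\gamma_{i_2}$ has $O(\theta)$ nodes and contains $\pi(i,m)$ for all these rows. One sweep from $m$ therefore gives their entries in $O(\theta)$ time.

If $m$ wins neither row $i_1$ nor row $i_2$, we have found all of $J(m)$. Otherwise we double $\theta$ and repeat. We stop at the latest when $\theta\ge\|\gamma_{j_2+1}\|-\|\gamma_{j_1-1}\|$. The time spent on $m$ is thus
$$O\Big(\ell+\sum_{i=j_1-1}^{j_2}\Delta_i\Big).$$

*Step 3: Update the winners.* Each row takes the best of its old winner and the columns $m$ whose sets $J(m)$ contain it. Its new route is read from the appropriate sweep in $O(\ell)$ time.

Let $\nu_i$ be the number of new columns $m$ for which $J(m)$ contains $i$ or $i+1$. Since $w\ell=O(N)$, the round takes
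$$O\Big(N+q\ell+\sum_i\Delta_i\nu_i\Big)$$
time. It remains to bound the expectation of the sum, whose two factors both depend on the sample.

Fix an integer $\tau$ with $\|\gamma_0\|<\tau\le\|\gamma_{q+1}\|$. For a nonempty set $C$ of columns, let $i(C)$ be the unique index with $\|\gamma_i\|<\tau\le\|\gamma_{i+1}\|$. Let $B(C)$ consist of the winners of rows $i(C)$ and $i(C)+1$.

We claim that every column $m$ counted by $\nu_{i(C)}$ lies in $B(C\cup\{m\})$. If it does not, then the two rows that define $B(C\cup\{m\})$ have the same winners and routes for $C$ as for $C\cup\{m\}$. They are then the rows $i(C)$ and $i(C)+1$, and $m$ wins neither, a contradiction.

For $m\ne1$, the events $m\in C_{j+1}\setminus C_j$ and $m\in C_j$ have the same probability. The event $m\in B(C_j\cup\{m\})$ depends only on the labels of the other columns. Consequently,
$$\mathbb E\,\nu_{i(C_j)}\le\sum_{m\ne1}\Pr\big[m\in C_j\text{ and }m\in B(C_j)\big]\le2.$$
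Each index $i$ arises from exactly $\Delta_i$ values of $\tau$, and there are at most $N$ such values in all. Summing over $\tau$ gives $\mathbb E\sum_i\Delta_i\nu_i\le2N$. ∎

### 3.3. Choosing the Cuts

We are now given at most $2n$ horizons, divided into $k$ nonempty rolling families. Subsection 3.1 turns them into at most $6n$ pairs in a network with $O(n)$ nodes.

We divide this network recursively. A *piece* is an interval of layers, and the first piece is the whole network. Pairs in a piece of span $1$ are answered by lookup. In a piece with span $\ell\ge2$ and $N$ nodes, take as the cut the smallest layer in the middle third. It has $w=O(N/\ell)$ nodes. We answer the pairs whose ends lie strictly on opposite sides of the cut. The other pairs are passed to the two pieces on either side, each of which includes the cut and has span at most $2\ell/3$. Distributing the pairs takes $O(n\lg n)$ time in all.

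Suppose that $q$ pairs are answered in a given piece. Fix a rolling family and one of the three choices of final layer. Along this family both end layers are nondecreasing, so only $O(\ell)$ combinations of end layers occur. The $q$ pairs therefore form $O(k\ell)$ chains. Put $\ell^*=\sqrt{n/k}$, and distinguish two cases.

1. If $\ell\ge\ell^*$, sweep from every node of the cut, and try all $w$ nodes for each pair. As $w=O(n/\ell)$, this takes $O((N+q)\,n/\ell)$ time.

2. If $\ell<\ell^*$, apply Lemma 6, with $\sigma$ the least power of two that is at least $(\ell^*/\ell)^2$. Then $w/\sigma=O(k\ell)$, and the expected time is $O\big((kN+q)\,\ell\lg(2\ell^*/\ell)\big)$.

Group the pieces into classes according to $\lfloor\log_{3/2}\ell\rfloor$. No piece contains another piece of its class, so a layer belongs to at most two pieces of each class. Within a class, the values of $N$ and of $q$ thus both sum to $O(n)$.

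A class of span about $\ell$ therefore costs $O(n^2/\ell)$ in the first case and $O(kn\ell\lg(2\ell^*/\ell))$ in the second. Both bounds decay geometrically as $\ell$ moves away from $\ell^*$. The total is $O(n^2/\ell^*+kn\ell^*)=O(n\sqrt{nk})$.

For a deterministic algorithm, use Lemma 3 in the second case. A class then costs $O(kn\ell\lg n)$, and we take $\ell^*=\sqrt{n/(k\lg n)}$. This proves the following theorem.

**Theorem 1.** *Consider an $n$-period instance with the concave or the backlogging structure, or any Monge array $W$ whose entries take constant time. At most $2n$ horizons, given as $k$ rolling families, can be solved in $O(n\sqrt{nk})$ expected time, or in $O(n\sqrt{nk\lg n})$ time deterministically.*

The randomized algorithm is always correct. If the sweeps are kept, an optimal schedule for any of the horizons can afterwards be listed in time proportional to its number of lots.

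The horizons of length $H$ that start in $H$ consecutive periods lie within $2H$ periods. Applying Theorem 1 to $O(n/H)$ such stretches gives our main upper bound.

**Corollary 1.** *Under the same assumptions, all horizons of length $H\ge2$ can be solved in $O(n\sqrt H)$ expected time, or in $O(n\sqrt{H\lg H})$ time deterministically.*

## 4. LOWER BOUNDS

The hard instances hide a large family of tied schedules in the middle of the horizons. Subsection 4.1 shows how to turn a suitable layered network into a lot size problem. Subsection 4.2 uses this for concave costs, and subsection 4.3 for the costs of Wagner and Whitin.

### 4.1. Realizing a Layered Network

Write a node as $(a,x)$, where $a$ is its layer and $x\ge0$ its position. Number the nodes $1,\dots,n+1$ in lexicographic order. Call a network *bilinear* if the arc from $i=(a,x)$ to $j=(a+1,y)$ has weight
$$f(i)+f'(j)-\mu_axy,$$
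where all data are integers and $\mu_a\ge1$. We set $f'=0$ on the first layer, and $f=0$ and $\mu_a=1$ on the last.

**Lemma 7.** *Given a bilinear network, we can compute in $O(n)$ time positive integer demands $d_i$, with total $D$, and positive integers $K_i$ that have the following property. For every $\eta$ with $0\le\eta\le1/(2D)$, we can compute in $O(n)$ time holding costs $h_i\ge1$ and numbers $\psi(i)$ such that the instance with*
$$c_i(z)=K_i+z-\eta z^2\qquad(0<z\le D)$$
*has the concave structure and satisfies*
$$E(s,t)=\psi(t)-\psi(s)+(\text{weight of a lightest route from }s\text{ to }t)$$
*whenever $t$ lies in a later layer than $s$. Here $c_i$ is continued along its tangent beyond $D$.*

**Proof.** Let $B$ be the largest of the numbers $|f(i)|$, $|f'(i)|$ and $\mu_a(n+1)^2$, and put $\Gamma=4B$. For any two nodes $i=(a,x)$ and $j=(b,y)$, let $\delta=b-a-1$ and define
$$\widehat W[i,j]=f(i)+f'(j)-\mu_axy+\Gamma\delta(\Gamma\delta+2y-\mu_ax).$$
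The first three terms total at most $3B$ in absolute value. The last term vanishes if $\delta=0$, and otherwise it is at least $8B^2$. Thus a route has weight at most $3nB$ under $\widehat W$, while every other path has weight at least $8B^2-3nB>3nB$. Also, $K_i=\widehat W[i,i]$ is positive.

For $i=(a,x)$, set
$$D_i=\Gamma a+x,\qquad r_i=-2\Gamma(a+1)-\mu_ax,\qquad \phi(i)=x^2-D_i^2-f'(i).$$
The integers $D_i$ increase strictly, and the integers $r_i$ decrease strictly. With $z=\Gamma\delta+y=D_j-\Gamma(a+1)$, we have
$$\widehat W[i,j]+\phi(j)=f(i)+z^2-D_j^2-\mu_axz.$$
For fixed $i$, the right side is an affine function of $D_j$ with slope $r_i$. Comparing its values at $j$ and at $i$ gives
$$\widehat W[i,j]=K_i+r_i(D_j-D_i)+\phi(i)-\phi(j). \tag{4}$$

Now let $d_i=D_{i+1}-D_i$, $\rho_i=r_i-2\eta D_i$ and $h_i=\rho_{i-1}-\rho_i\ge1$. All marginal production costs lie in $[0,1]$, so (1) holds. Substituting in (2) gives
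$$W[i,j]=K_i+r_i(D_j-D_i)+(D_j-D_i)-\eta(D_j^2-D_i^2)-\sum_{m=i}^{j-1}d_m\rho_m.$$
The last three terms telescope along a path. Together with (4), this shows that $W[i,j]=\widehat W[i,j]+\psi(j)-\psi(i)$ for a function $\psi$ that prefix sums provide. ∎

### 4.2. Concave Costs

Given positive integers $k$, $\lambda$ and $Y$, put $U=k\lambda$ and $\Lambda=(U+1)Y$. Our network has, in order:

- $\lambda$ *entrance* layers, each with $U+2$ nodes;
- one *middle* layer, with $Y$ nodes;
- $\lambda$ *exit* layers, each with $U$ nodes.

Between two entrance layers or two exit layers, the arc from position $x$ to position $x'$ has weight $\Lambda(x-x')^2$. The arc from entrance position $x$ to middle position $y$ has weight $-xy$. The arc from $y$ to exit position $x'$ has weight $(U-1-x')y$. This network is bilinear. (Quadratic weights that keep paths straight also appear in Gajjar and Radhakrishnan 2019.)

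The two arcs at the middle layer have total weight
$$(U-1-x-x')\,y,$$
which is less than $\Lambda$ in absolute value. Hence a route that changes position between two entrance layers or two exit layers has positive weight. It follows that from entrance position $U-1-u$ to exit position $u$ the least weight is $0$, and that **every one of the $Y$ middle nodes lies on a lightest route**.

If all these routes began in one layer and ended in one layer, their horizons would be nested. We use the extra layers to stagger them. For $0\le u<U$, write $u=\kappa\lambda+\alpha$ with $0\le\alpha<\lambda$. Let horizon $u$ start at position $U-1-u$ of entrance layer $\alpha$ and end at position $u$ of exit layer $\alpha$, where both kinds of layer are counted from $0$. Its length is
$$\big[\lambda(U+2)+Y+\alpha U+u\big]-\big[\alpha(U+2)+U-1-u\big]=\lambda(U+2)+Y-U+1+2\kappa\lambda. \tag{5}$$
This depends only on $\kappa$, so the $U$ horizons have just $k$ different lengths.

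**Lemma 8.** *Apply Lemma 7 to this network with $\eta=1/(2D)$. Suppose that an algorithm accesses production costs only by evaluation, and that on every instance with the concave structure it solves the $U$ horizons with probability at least $2/3$. Then on this instance it makes at least $UY/3$ evaluations in expectation.*

**Proof.** Choose $u$, let $i$ be the node at position $U-1-u$ of the last entrance layer, and let $j$ be any middle node. For $|z-d_{i,j}|<1/2$, subtract
$$\eta\big(\tfrac14-(z-d_{i,j})^2\big)^2$$
from $c_i(z)$. The new function is continuously differentiable for $z>0$. Its second derivative on the altered interval is at most $-2\eta+\eta<0$. It is therefore concave, and its marginal costs still lie in $[0,1]$, so the altered instance has the concave structure.

The lot $(i,j)$ belongs to an optimal schedule for horizon $u$, and it has become cheaper. Thus the answer has changed. On the original instance, the algorithm must evaluate $c_i$ in the altered interval with probability at least $1/3$. Otherwise, with probability more than $1/3$, it would return the original answer without seeing the alteration.

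Since the demands are integers, the intervals belonging to one function $c_i$ are disjoint. Each evaluation therefore serves at most one of the $UY$ choices of $(i,j)$. ∎

It remains to choose the parameters. For $k\le n/8$, take $\lambda=\lfloor\sqrt{n/(8k)}\rfloor$. The entrance and exit layers have at most $4k\lambda^2\le n/2$ nodes, and we give the remaining nodes to the middle layer. Then $Y\ge n/2$ and $U=\Omega(\sqrt{nk})$.

For a single length $H$ with $8\le H\le n/2$, take
$$k=1,\qquad\lambda=U=\lfloor\sqrt{H/8}\rfloor,\qquad Y=H-U^2-U-1\ge H/2.$$
By (5), every horizon has length $H$, and the network has at most $2H$ nodes. Place $\lfloor n/(2H)\rfloor$ copies in sequence, followed by one layer of leftover nodes, and join them by arcs of weight $\Lambda(x-x')^2$. The proof of Lemma 8 applies to all copies at once, and each contributes $\Omega(H^{3/2})$ disjoint alterations.

**Theorem 2.** *For the concave structure, with production costs accessed by evaluation, the following bounds hold for every randomized algorithm that is correct with probability at least $2/3$.*

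a. *For $8\le H\le n/2$, solving all horizons of length $H$ requires $\Omega(n\sqrt H)$ expected evaluations in the worst case.*

b. *For $k\le n/8$, solving at most $n$ horizons with $k$ different lengths requires $\Omega(n\sqrt{nk})$ expected evaluations in the worst case.*

### 4.3. The Costs of Wagner and Whitin

Fixed-plus-linear costs can be read in $O(n)$ time, so counting evaluations proves nothing about them. The same network nevertheless shows what a faster algorithm would entail.

Take $k=1$, and let $A(0),\dots,A(Y-1)$ and $A'(0),\dots,A'(Y+U-1)$ be integer sequences. Replace the middle layer by two layers, with $Y$ and $Y+U$ nodes. Give the three arcs from entrance position $x$, through middle positions $y$ and $y'$, to exit position $x'$ the weights
$$2\Lambda'(U-1-x)y,\qquad \Lambda'(y'-y)^2+A(y)+A'(y'),\qquad \Lambda'x'^2-2\Lambda'x'y'.$$
The network is still bilinear, and the $U$ horizons still have a common length. For $x=U-1-u$ and $x'=u$, the three weights sum to
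$$\Lambda'(y'-y-u)^2+A(y)+A'(y').$$
Choose $\Lambda'>2\max|A|+2\max|A'|$. Then choose $\Lambda$ larger than twice the absolute weight of any three such arcs. The lightest route for horizon $u$ now has weight
$$\min_y\{A(y)+A'(y+u)\}.$$

Lemma 7 with $\eta=0$ turns this network into an instance with a constant marginal production cost. If $U=\lceil\sqrt Y\rceil$, the instance has $O(Y)$ periods. After one sequence is reversed and the other is shifted and padded with large values, it yields any $U$ consecutive terms of a $(\min,+)$-convolution of length $Y$. Thus $O(\sqrt Y)$ instances yield all the terms.

**Theorem 3.** *Let $0<\varepsilon\le1/2$. Suppose that all horizons of one given length can be solved in $O(n^{3/2-\varepsilon})$ time for setup costs, a constant marginal production cost and linear holding costs, all given as polynomially bounded integers. Then the $(\min,+)$-convolution of two sequences of $n$ polynomially bounded integers can be computed in $O(n^{2-\varepsilon})$ time.*

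This is a relation between exponents and not a proof of optimality. Recent work of Alman and Vassilevska Williams gives a truly subquadratic algorithm for this convolution, though with an exponent very close to $2$ (see Hajiaghayi, Mittal and Seddighin 2026).

## 5. THE PERIODIC PROBLEM

Suppose that the data repeat with periodicity $n$ and that the conditions of subsection 1.1 hold in every period. Erickson, Monma and Veinott ask for a cheapest schedule with periodicity $n$. Its cost per cycle is $\min_sE(s,s+n)$ (Aggarwal and Park, subsection 5.1). Theorem 1 computes all $n$ of these values. If only the least is wanted, the method that Boyce et al. used for polygons does better.

We seek a lightest *periodic path*, that is, an increasing sequence with $u_{m+r}=u_m+n$ for some $r\ge1$. Its weight is that of $r$ consecutive arcs. Define $P$ and the zones from the horizon $(1,n+1)$, and score nodes by their residues modulo $n$. Choose a lightest periodic path $Q$ with the largest score per cycle, indexed so that $u_{-1}\le0<u_0$.

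As in Lemma 5, no subpath of $Q$ with at most $r$ arcs crowds, or is crowded by, a subpath of $P$, since the exchange could be repeated in every cycle. For $0\le m<r$, this has two consequences.

1. Comparing $(u_0,\dots,u_m)$ with $(p_0,\dots,p_{m-1})$ shows that $u_m>p_{m-1}$ whenever $1\le m\le L+1$. As $u_{r-1}\le n$, we get $r\le L+1$.

2. Comparing $(u_{-1},\dots,u_m)$ with $(p_0,\dots,p_{m+2})$ shows that $u_m<p_{m+2}$ whenever $m+2\le L$.

Hence $u_m\in Z_m$ for $0\le m<r$. Moreover, if $L\ge2$, the last two arcs of $P$ do not crowd the arc $(u_{r-1},u_r)$, and $u_r\ge p_L$. Therefore $L-2\le\beta(u_{r-1})\le r$, and at most four values of $r$ are possible.

For each of these values, let $Z_a$ be the smallest of $Z_0,\dots,Z_{r-1}$. It has $O(n/r)$ nodes. Form the network with layers
$$Z_a,\ \dots,\ Z_{r-1},\ Z_0+n,\ \dots,\ Z_a+n,$$
inserting production layers as in subsection 3.1 if there is backlogging. It has $O(n)$ nodes and span $O(r)$. The pairs $(v,v+n)$ with $v\in Z_a$ form a chain, which Lemma 3 solves in $O(n\lg n)$ time. Each of its routes that avoids $M$ gives a periodic path, and for the correct $r$ one cycle of $Q$ is among the candidates.

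**Theorem 4.** *Given an instance with periodicity $n$ and the concave or the backlogging structure, a cheapest schedule with periodicity $n$ can be found deterministically in $O(n\lg n)$ time.*

## 6. SOME FINAL REMARKS

The exponent $3/2$ has the same source in both bounds. Many lots force some zone to be narrow, and the horizons can share the routes through it. Few lots allow few combinations of end zones, and the horizons of each combination can share one search. The two effects balance at about $\sqrt n$ lots. The hard instance has exactly this shape, with about $\sqrt n$ lots that carry each horizon to its own part of one wide layer.

Three questions remain open.

1. Can the bound of Corollary 1 be reached deterministically? Our deterministic algorithm is slower by a factor of $\sqrt{\lg H}$.

2. What is the complexity for explicitly listed fixed-plus-linear costs? Theorem 3 leaves room for an improvement. It also uses setup and holding costs that vary with time, so the stationary case may be much easier.

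3. Can the work be shared when speculative motives are allowed? A single horizon with fixed-plus-linear costs then takes $O(n\lg n)$ time, but the lot array need not be Monge, and our proof of Lemma 5 no longer applies.
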